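\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,latexsym}

\def\qed{\hfill $\Box$}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\SUP}{\mathbf{SUP}}
\newcommand{\RSUP}{\mathbf{RSUP}}
\newcommand{\SSUP}{\mathbf{SSUP}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\one}{\mathbf{1}}

\title{Complete Synthesis of Scalable Nonblocking Supervisors for Multi-Agent Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discrete-event systems made of groups of identical, independent agents, with a regular specification on the event labels that the agents of a group have in common. A scalable supervisor is a single finite automaton on these labels that enforces the specification without blocking for every number of agents. Existing designs rest on sufficient conditions on the plant. We give a design that needs no such condition and is complete. It yields an increasing sequence of scalable supervisors, computed independently of the agent numbers, and every scalable supervisor is contained in a member of the sequence. Unobservable events are allowed if they are uncontrollable. This turns the sufficient condition of Liu, Cai and Li into a necessary and sufficient one, and reproduces the monolithic optimal behavior whenever any scalable supervisor does. We also prove that no computable bound tells how far along the sequence one must go, and that the existence of an optimal scalable supervisor is undecidable already for two groups of two-state machines.
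\end{abstract}

\section{INTRODUCTION}

Factories, warehouses and vehicle fleets are commonly built from a few kinds of components, each present in many copies. When the components are modeled as discrete-event systems (DES), supervisory control theory \cite{RW,WC} provides an optimal nonblocking supervisor for any fixed number of copies. That supervisor is large, and it is tied to the numbers for which it was computed.

Liu, Cai and Li \cite{LCL} proposed to use a {\it scalable} supervisor instead. They give corresponding events of similar agents a common label, synthesize a supervisor for a relabeled model with a few agents, and apply it to all agents. Their main theorem assumes that this small model is controllable with respect to the relabeled plant. It concludes that the controlled behavior lies between the optimal behavior with one agent per group and the optimal behavior of the actual plant.

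The assumption fails for natural plants, such as machines that issue an uncontrollable request when idle. The conclusion does not say whether another scalable supervisor would permit more. The future work listed in \cite{LCL} accordingly asks for designs that work when the assumption fails, for conditions and thresholds on agent numbers under which optimality is attained, and for a treatment of partial observation.

In this paper we address these questions for independent agents and for finite-state supervisors that act on labels. We replace the small model by an abstraction of all population sizes at once. At {\it level} $k$, the abstraction retains linear inequalities and congruences, of size controlled by $k$, on the numbers of agents in the local states. Nonblocking cannot be read off such an abstraction, because an abstract path need not be executable. We therefore test a progress property on small concrete configurations, and show that it carries over to all large ones.

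Our contributions are the following. First, the design is sound with no condition on the agents' transition structure: whatever it returns is safe and nonblocking for all agent numbers. Second, the design is complete: every scalable supervisor is contained in the one returned at some level (Theorem~\ref{thm:main}). Thus it solves the problem of \cite{LCL} exactly when that problem is solvable, and it attains optimality exactly when some scalable supervisor does. Both results allow unobservable events that are uncontrollable. Third, we show that the search over levels cannot be replaced by a terminating test (Theorem~\ref{thm:undec}). Solvability is undecidable for a fixed plant. For the small factory of \cite{LCL}, with the specification as input, so are the existence of an optimal scalable supervisor and the existence of a threshold.

We also find that the theorem of \cite{LCL}, as stated in the arXiv version, can fail when one label occurs on several transitions of an agent (Section~V.A). Proposition~\ref{prop:old} gives hypotheses under which the design of \cite{LCL} is correct, and an explicit level at which ours contains it.

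Relabeling was used in \cite{Jiao} for machines linked by buffers, where the optimal supervisor was shown to become independent of the machine numbers. The design of \cite{LCL} was extended in \cite{LKL} to partial observation and to events shared between groups, with sufficient conditions for safety and maximal permissiveness. That work treats prefix-closed languages only. Masopust \cite{Mas} showed that one of its conditions is PSPACE-complete to verify, and refuted a structural test for it. Supervisors for parameterized DES under similarity assumptions were studied in \cite{BDS}. These works give sufficient conditions, whereas ours is also necessary and covers nonblocking. Unlike \cite{LKL}, we do not treat shared events or the disabling of unobservable events.

Counting the agents in each state \cite{GS} and abstracting by predicates \cite{GrS} are standard in verification, and abstract interpretation has been used for sound control of infinite-state systems \cite{KLMM}. Undecidability is known for liveness-enforcing supervision of general Petri nets \cite{Sre} and for parameterized synthesis from temporal logic \cite{JB}. Our negative results concern fixed plants of independent agents.

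The closest work in technique concerns the verification of a {\it given} system. Nonblocking is a home-space property of a Petri net, which is decidable \cite{FJ,JL}. Certificates in Presburger arithmetic, derived from Leroux's invariant theorem \cite{Ler}, are known for this property \cite{JL} and for liveness of replicated systems \cite{BEHKM}. We borrow from this literature the idea of reducing coreachability to the decrease of a distance, and our Lemmas~\ref{lem:dickson} and \ref{lem:exist} adapt its arguments. One could use \cite{JL} to test all finite automata one after another. What we add is a description of the information that a scalable supervisor ever needs, and a fixed-point construction that dominates all supervisors without enumerating them or solving reachability in unbounded nets.

Section~II fixes the model and the problem. Section~III gives the design and the main theorem, and Section~IV the undecidability results. Section~V contains three examples, and Section~VI concludes.

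\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

A {\it generator} $\G$ is a finite deterministic automaton with a partial transition function. Its closed and marked behaviors are $L(\G)$ and $L_m(\G)$, and $\overline{K}$ denotes the prefix closure of $K$. If $\Sigma_u$ is the set of uncontrollable events, $K\subseteq L(\G)$ is {\it controllable} when $\overline{K}\Sigma_u\cap L(\G)\subseteq\overline{K}$. Every $K\subseteq L(\G)$ has a supremal controllable sublanguage $\sup\mathcal{C}(K)$ \cite{WC}.

A subset of $\mathbb{N}^d$ is {\it Presburger} if it is definable in the first-order theory of $(\mathbb{N},+)$. We use two published facts.

\smallskip
\noindent (F1) This theory is decidable. Every Presburger set is a finite Boolean combination of sets $\{x\mid \alpha\cdot x\geq\beta\}$ and $\{x\mid\alpha\cdot x\equiv\beta \pmod{\gamma}\}$ with integer $\alpha,\beta,\gamma$ (see \cite{Haase}).

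\smallskip
\noindent (F2) (Leroux \cite{Ler,Ler2}.) Let $A\subseteq\mathbb{Z}^d$ be finite, and write $x\to x'$ if $x,x'\in\mathbb{N}^d$ and $x'-x\in A$. Let $X,X'\subseteq\mathbb{N}^d$ be Presburger sets such that every vector reachable from $X$ lies in $X'$. Then some Presburger set $I$ with $X\subseteq I\subseteq X'$ is closed under $\to$.

\subsection{Problem Formulation}

There are $l$ groups of agents. For a {\it population} $n=(n_1,\ldots,n_l)\geq\one:=(1,\ldots,1)$, the plant is the synchronous product
\[
\G(n):=\|_{i\leq l}\ \|_{j\leq n_i}\ \G_{ij}
\]
of generators $\G_{ij}$. A {\it relabeling map} $R$ sends events to a finite set of labels $T=T_c\,\dot\cup\,T_u$, and is extended letter by letter to strings. An event is uncontrollable if its label is in $T_u$, and unobservable if its label is in $T_{uo}\subseteq T$. We assume the following.

\smallskip
\noindent (A1) The agents have pairwise disjoint event sets. Relabeling the transitions of any agent of group $i$ gives the same {\it template} $\mathbf{H}_i$, which may be nondeterministic.

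\noindent (A2) The specification is $E=R^{-1}(F)$ for a regular language $F\subseteq T^*$.

\noindent (A3) $T_{uo}\subseteq T_u$. (In \cite{LCL}, $T_{uo}=\emptyset$.)
\smallskip

Let $Z$ be the disjoint union of the state sets of the templates, $Z_m\subseteq Z$ the marker states, $z_i^0$ the initial state of $\mathbf{H}_i$, and $\Delta\subseteq Z\times T\times Z$ the set of template transitions. Let $\mathbf{F}=(Y,T,\eta,y_0,Y_m)$ be a generator with total $\eta$ and $L_m(\mathbf{F})=F$. The monolithic supervisor $\SUP(n)$ has
\[
L_m(\SUP(n))=\sup\mathcal{C}\big(E\cap L_m(\G(n))\big).
\]

A {\it supervisor} is a generator $\bS=(V,T,\xi,v_0)$ with $\xi(v,\tau)=v$ for all $v\in V$ and $\tau\in T_{uo}$. Its closed and marked controlled behaviors are
\begin{align*}
L(\bS,n)&:=R^{-1}(L(\bS))\cap L(\G(n)),\\
L_m(\bS,n)&:=L(\bS,n)\cap E\cap L_m(\G(n)).
\end{align*}
Fix a nonempty Presburger set $\mathcal{N}$ of populations. Unless stated otherwise, it consists of all $n\geq\one$. We call $\bS$ {\it scalable} if, for every $n\in\mathcal{N}$,
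\begin{equation}\label{eq:valid}
L(\bS,n)\text{ is controllable and }L(\bS,n)=\overline{L_m(\bS,n)}.
\end{equation}
In that case $\emptyset\neq L_m(\bS,n)\subseteq L_m(\SUP(n))$. We call $\bS$ {\it optimal} if this inclusion is an equality for every $n\in\mathcal{N}$. Supervisors with their own marking are covered: if such a supervisor gives a controllable nonblocking closed loop with marked behavior in $E$, then it satisfies (\ref{eq:valid}) once its marking is erased.

The Scalable Supervisory Control Synthesis Problem (SSCSP) of \cite{LCL}, for supervisors that act on labels and with nonblocking made explicit, reads:

\smallskip
{\it Find a supervisor $\bS$ that is scalable for all $n\geq\one$ and satisfies $L_m(\bS,\one)=L_m(\SUP(\one))$.}
\smallskip

When the initial states of the templates are marked, $L_m(\bS,\one)\subseteq L_m(\bS,n)$. The last requirement is then equivalent to the one in \cite{LCL}, namely
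$L_m(\SUP(\one))\subseteq L_m(\bS,n)\subseteq L_m(\SUP(n))$ for all $n$.

For comparison, let $\bS^m$ denote the supervisor designed in \cite{LCL} from a population $m$ (whose entries are called $k_i$ there). Its closed behavior is $\overline{K_m}$, where $K_m$ is the supremal sublanguage of $F\cap R(L_m(\G(m)))$ that is controllable with respect to $R(L(\G(m)))$.

\section{Complete Scalable Supervisory Control}

A {\it configuration} is a pair $c=(y,x)\in Y\times\mathbb{N}^Z$, where $x(z)$ counts the agents in state $z$. Write $e_z$ for the unit vectors. If $(z,\tau,z')\in\Delta$ and $x(z)\geq1$, there is a {\it move}
\[
(y,x)\xrightarrow{\tau}(\eta(y,\tau),\,x-e_z+e_{z'}).
\]
Let $\post_\tau(X)$ be the set of $\tau$-successors of a set $X$, and let
\[
C_0:=\Big\{\Big(y_0,\sum\nolimits_i n_ie_{z_i^0}\Big)\ \Big|\ n\in\mathcal{N}\Big\}.
\]
Put $\rho(y,x):=\sum_{z\notin Z_m}x(z)$. The configuration $(y,x)$ is {\it marked} if $y\in Y_m$ and $\rho(y,x)=0$.

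Each $s\in L(\G(n))$ determines a configuration $c(s)$, which is marked iff $s\in E\cap L_m(\G(n))$. By (A1), $c(s)\xrightarrow{\tau}c'$ holds iff $c'=c(s\sigma)$ for some $s\sigma\in L(\G(n))$ with $R(\sigma)=\tau$.

For a supervisor $\bS$, a {\it run} from $(v,c)$ is a sequence of moves from $c$, possibly empty, whose labels can be read by $\bS$ from $v$. It is a {\it progress run} if its last configuration $c'$ is marked or satisfies $\rho(c')<\rho(c)$.

Fix a level $k\geq1$. Two configurations $(y,x)$ and $(y',x')$ lie in the same {\it $k$-cell} if $y=y'$, $x\equiv x'\pmod{k!}$ componentwise, and
\[
\alpha\cdot x\geq\beta\iff\alpha\cdot x'\geq\beta
\]
for all $\alpha\in\{-k,\ldots,k\}^Z$ and $\beta\in\{-k,\ldots,k\}$. There are finitely many $k$-cells, and each is Presburger. The {\it truncation} $c\wedge k$ replaces every $x(z)$ by $\min(x(z),k)$. It is constant on each $k$-cell.

For a set $X$ of configurations, let $\langle X\rangle$ be the least union of $k$-cells that contains $X$ and is closed under moves with labels in $T_{uo}$. The design at level $k$ has four steps.

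\smallskip
\noindent (P1) Compute the {\it abstract plant} $\mathbf{M}_k$, a generator over $T$ whose states are unions of $k$-cells (possibly empty). Its initial state is $B_0:=\langle C_0\rangle$, and its transition function is
\[
\mu(B,\tau):=\begin{cases}\langle\post_\tau(B)\rangle,&\tau\notin T_{uo},\\ B,&\tau\in T_{uo}.\end{cases}
\]
Only states reachable from $B_0$ are kept. For a set $W$ of states, let $\mathbf{M}_k|W$ be the restriction of $\mathbf{M}_k$ to $W$.

\smallskip
\noindent (P2) Compute the largest set $W=W_k$ of states such that every $B\in W$ satisfies

(W1) $\mu(B,\tau)\in W$ for all $\tau\in T_u$;

(W2) for all $c\in B$, the pair $(B,c\wedge k)$ has a progress run under $\mathbf{M}_k|W$.

\smallskip
\noindent (P3) If $B_0\in W_k$, say that level $k$ {\it succeeds}, and put $\RSUP_k:=\mathbf{M}_k|W_k$.

\smallskip
\noindent (P4) Mark $\RSUP_k\|\mathbf{F}$ according to $Y_m$, and replace each label by the events that carry it. Call the result $\SSUP_k$. Then
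\[
L_m(\SSUP_k)\cap L_m(\G(n))=L_m(\RSUP_k,n).
\]

Each step is effective, and no plant $\G(n)$ is built. Step (P1) only asks which cells meet $C_0$ and which cells are joined by a move, and this is decidable by (F1). Conditions (W1) and (W2) are preserved when $W$ grows, so $W_k$ exists and is found by repeatedly deleting states that violate them. In (W2) there is one truncation to test per cell; it need not belong to $B$. It has at most $k|Z|$ agents, and moves preserve the number of agents, so the test is a search in a finite graph.

We can now state the main theorem.

\begin{Theorem}\label{thm:main}
Suppose that (A1)--(A3) hold, and let $\mathcal{N}$ be a nonempty Presburger set of populations.

(i) If level $k$ succeeds, then $\RSUP_k$ is scalable. Moreover, level $k+1$ succeeds and $L(\RSUP_k)\subseteq L(\RSUP_{k+1})$.

(ii) For every scalable supervisor $\bS$, some level $k$ succeeds with $L(\bS)\subseteq L(\RSUP_k)$. Hence, for all $n\in\mathcal{N}$,
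\[
L_m(\bS,n)\subseteq L_m(\RSUP_k,n)\subseteq L_m(\SUP(n)).
\]

(iii) Let $\mathcal{N}$ consist of all $n\geq\one$. Then SSCSP is solvable if and only if some level $k$ succeeds with
\begin{equation}\label{eq:test}
R(L_m(\SUP(\one)))\subseteq L(\RSUP_k),
\end{equation}
and in that case $\RSUP_k$ is a solution.
\end{Theorem}

Part (ii) makes no assumption on how $\bS$ uses its memory or on how many agents it lets work at once. It says that this memory can always be replaced, with no loss of behavior, by an estimate of the specification state and of finitely many linear inequalities and congruences on the agent counts. Section~V.C shows that both kinds of predicate are needed. The test (\ref{eq:test}) is an inclusion of regular languages that involves one agent per group.

For plants like the small factory of \cite{LCL}, a level that subsumes the earlier design can be named in advance. The proof is in the Appendix.

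\begin{Proposition}\label{prop:old}
Assume (A1), (A2) and $T_{uo}=\emptyset$. Suppose that each label occurs on exactly one transition in $\Delta$, and that each $z_i^0$ is marked and has only controllable outgoing transitions. Let $L_m(\SUP(m))\neq\emptyset$, $\mathcal{N}=\{n\mid n\geq m\}$ and $k=\max_i m_i$. Then $\bS^m$ is scalable, $L_m(\bS^m,m)=L_m(\SUP(m))$, and level $k$ succeeds with $L(\bS^m)\subseteq L(\RSUP_k)$. For $m=\one$, in particular, level $1$ solves SSCSP.
\end{Proposition}

The proof of Theorem~\ref{thm:main} takes five lemmas. The first two relate a configuration to its truncations, and are proved in the Appendix.

\begin{Lemma}\label{lem:lift}
Let $c=(y,x)$ and $\tilde c=(y,\tilde x)$ with $x\leq\tilde x$, and suppose that $\rho(c)>0$ or $\rho(\tilde c)=0$. If $(v,c)$ has a progress run, so does $(v,\tilde c)$. In particular, if $(v,\tilde c\wedge k)$ has a progress run, so does $(v,\tilde c)$.
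\end{Lemma}

\begin{Lemma}\label{lem:dickson}
For every supervisor there is $k_0\geq1$ such that, for all $k\geq k_0$ and all $(v,c)$, the pair $(v,c)$ has a progress run iff $(v,c\wedge k)$ has one.
\end{Lemma}

Call a supervisor {\it $u$-total} if every label in $T_u$ is defined at every state. Let $\bS^+$ be the $u$-total supervisor obtained from $\bS$ by adding the missing transitions as self-loops. Then $L(\bS)\subseteq L(\bS^+)$. If $L(\bS,n)$ is controllable, no string of $\G(n)$ uses an added self-loop, since the first use would violate controllability. In that case $L(\bS^+,n)=L(\bS,n)$.

A {\it $k$-certificate} for a $u$-total supervisor $\bS$ is a family $(I_v)_{v\in V}$ of sets of configurations such that

\smallskip
\noindent (C1) each $I_v$ is a union of $k$-cells;

\noindent (C2) $C_0\subseteq I_{v_0}$, and $\post_\tau(I_v)\subseteq I_{\xi(v,\tau)}$ whenever $\xi(v,\tau)$ is defined;

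\noindent (C3) for all $v\in V$ and $c\in I_v$, the pair $(v,c\wedge k)$ has a progress run.

\begin{Lemma}\label{lem:sound}
A $u$-total supervisor with a $k$-certificate is scalable. A $k$-certificate is also a $(k+1)$-certificate.
\end{Lemma}

{\it Proof.} Controllability follows from $u$-totality. Let $n\in\mathcal{N}$, $s\in L(\bS,n)$ and $v=\xi(v_0,R(s))$. By (C2), $c(s)\in I_v$. By (C3) and Lemma~\ref{lem:lift}, every pair $(v',c')$ with $c'\in I_{v'}$ has a progress run, and by (C2) this run ends in another such pair. Each progress run reaches a marked configuration or decreases $\rho$. So a concatenation of at most $\rho(c(s))+1$ of them leads from $(v,c(s))$ to a marked configuration. Realizing its moves in $\G(n)$ extends $s$ to a string of $L_m(\bS,n)$. This proves (\ref{eq:valid}).

For the second claim, every $k$-cell is a union of $(k+1)$-cells, and (C3) is preserved by Lemma~\ref{lem:lift}, as $(c\wedge(k+1))\wedge k=c\wedge k$. \qed

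\begin{Lemma}\label{lem:exist}
Every $u$-total scalable supervisor has a $k$-certificate for some $k$.
\end{Lemma}

{\it Proof.} Let $\Pi$ be the set of pairs $(v,c)$ that have a progress run, and take $k_0$ from Lemma~\ref{lem:dickson}. Membership in $\Pi$ depends only on $v$ and $c\wedge k_0$, so $\Pi$ is Presburger. Every pair reachable from $\{v_0\}\times C_0$ arises from a string of some $L(\bS,n)$ with $n\in\mathcal{N}$. By (\ref{eq:valid}) it has a run to a marked configuration, and so it lies in $\Pi$.

We put the closed loop into the form required by (F2). Use one coordinate for each element of $Z$, one for each element of $V\times Y$, and one for each tuple $\theta=(v,y,z,\tau,z')$ with $(z,\tau,z')\in\Delta$ and $\xi(v,\tau)$ defined. Code $(v,(y,x))$ by $x+e_{(v,y)}$. For each $\theta$, let $A$ contain
\[
e_\theta-e_{(v,y)}-e_z\quad\text{and}\quad e_{(\xi(v,\tau),\eta(y,\tau))}+e_{z'}-e_\theta .
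\]
From a code, only a vector of the first kind can be added, and then only its partner. The two together perform one move of the closed loop, and every move arises in this way.

Apply (F2) with $X$ the codes of $\{v_0\}\times C_0$ and $X'$ all vectors except the codes of pairs outside $\Pi$. Let $I$ be the resulting set, and put
\[
I_v:=\{(y,x)\mid x+e_{(v,y)}\in I\}.
\]
These sets are Presburger, they satisfy (C2), and $\{v\}\times I_v\subseteq\Pi$. Write them as in (F1), for each $y$ separately, and choose $k\geq k_0$ at least as large as the absolute values of all integers that occur. Then (C1) holds, and (C3) follows from Lemma~\ref{lem:dickson}. \qed

\begin{Lemma}\label{lem:dom}
If a $u$-total supervisor $\bS$ has a $k$-certificate, then level $k$ succeeds and $L(\bS)\subseteq L(\RSUP_k)$.
\end{Lemma}

{\it Proof.} Unobservable labels are self-loops of $\bS$. So by (C1) and (C2), each $I_v$ is a union of $k$-cells closed under unobservable moves, and $X\subseteq I_v$ implies $\langle X\rangle\subseteq I_v$. With (C2), this gives $B_0\subseteq I_{v_0}$ and
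\begin{equation}\label{eq:sim}
B\subseteq I_v,\ \ \xi(v,\tau)=v'\ \Longrightarrow\ \mu(B,\tau)\subseteq I_{v'}.
\end{equation}
Let $W$ be the set of states $B$ of $\mathbf{M}_k$ that are contained in some $I_v$. If $B\subseteq I_v$, then by (\ref{eq:sim}) every word that $\bS$ reads from $v$ is read by $\mathbf{M}_k|W$ from $B$. Hence $u$-totality gives (W1). Likewise, for $c\in B$, the progress run from $(v,c\wedge k)$ given by (C3) is a progress run from $(B,c\wedge k)$, which gives (W2). Therefore $B_0\in W\subseteq W_k$, and $\RSUP_k$ reads every word of $L(\bS)$. \qed

\medskip
{\it Proof of Theorem~\ref{thm:main}.} (i) The generator $\RSUP_k$ is a supervisor by (P1) and is $u$-total by (W1). Put $I_B:=B$ for $B\in W_k$. This is a $k$-certificate: (C1) and (C2) follow from (P1), and (C3) is (W2). By Lemma~\ref{lem:sound}, $\RSUP_k$ is scalable and has a $(k+1)$-certificate. Lemma~\ref{lem:dom} at level $k+1$ gives the remaining claims.

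(ii) If $\bS$ is scalable, so is $\bS^+$. By Lemma~\ref{lem:exist}, $\bS^+$ has a $k$-certificate for some $k$. By Lemma~\ref{lem:dom}, level $k$ succeeds and $L(\bS)\subseteq L(\bS^+)\subseteq L(\RSUP_k)$. This gives the first displayed inclusion, and the second follows from (i).

(iii) A scalable $\bS$ satisfies $L_m(\bS,\one)\subseteq L_m(\SUP(\one))$. It is therefore a solution iff $R(L_m(\SUP(\one)))\subseteq L(\bS)$. Sufficiency of (\ref{eq:test}) now follows from (i), and necessity from (ii). \qed

\medskip
Applying parts (i) and (ii) to an optimal supervisor gives the following.

\begin{Corollary}
Under the assumptions of Theorem~\ref{thm:main}, an optimal scalable supervisor exists if and only if, for all sufficiently large $k$, level $k$ succeeds and $\RSUP_k$ is optimal.
\end{Corollary}

\section{Limits of Scalable Synthesis}

Theorem~\ref{thm:main}(iii) gives a search that stops on every solvable instance of SSCSP. This section shows that no algorithm can also recognize the unsolvable instances. Throughout, $T_{uo}=\emptyset$.

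The obstacle does not come from the restriction to labels. A {\it bounded family} consists of one generator $\mathbf{U}_n$ over the events of $\G(n)$ for each $n$, all with at most $N$ states for some constant $N$. It may distinguish the agents and depend arbitrarily on $n$. Its closed loop is $L(\mathbf{U}_n)\cap L(\G(n))$, and the definitions of Section~II.B apply with this language in place of $L(\bS,n)$. Every supervisor gives a bounded family.

We use two plants, each with $l=2$. In {\it plant A}, $\mathbf{H}_1$ has the transitions
\[
\textit{idle}\xrightarrow{r}\textit{wait}\xrightarrow{a_j}q_j\xrightarrow{b_j}\textit{done},\qquad q_j\xrightarrow{u_j}q_j
\]
for $j=1,2$. Its initial state is {\it idle}, all states except {\it wait} are marked, and $T_u=\{r,u_1,u_2\}$. The template $\mathbf{H}_2$ is one marked state with a controllable self-loop $g$.

{\it Plant B} is the small factory of \cite{LCL}. For $j=1,2$, $\mathbf{H}_j$ has the transitions $\textit{idle}_j\xrightarrow{a_j}\textit{busy}_j\xrightarrow{b_j}\textit{idle}_j$. The state $\textit{idle}_j$ is initial and is the only marked one, and $T_u=\{b_1,b_2\}$.

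\begin{Theorem}\label{thm:undec}
Let the input be a prefix-closed regular language $F$.

(i) For plant A, solvability of SSCSP is undecidable, for supervisors and also for bounded families. Hence no computable function of the input bounds the least level satisfying (\ref{eq:test}) on solvable instances.

(ii) For plant B, it is undecidable whether an optimal scalable supervisor exists, whether an optimal bounded family exists, and whether there is a threshold $m$ such that $\bS^m$ is optimal for all $n\geq m$.
\end{Theorem}

We reduce from the halting problem for deterministic two-counter machines started with zero counters \cite{Min}. An instruction halts, performs $\mathrm{inc}_j$, or tests counter $j$. A test performs $\mathrm{dec}_j$ if the counter is positive and $\mathrm{zero}_j$ otherwise, and branches accordingly. A {\it transfer} is a block of consecutive operations $\mathrm{dec}_1$ and $\mathrm{inc}_2$ that is immediately followed by $\mathrm{zero}_1$.

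We may assume that the halt instruction is not initial and is entered only by an increment. We may also assume that an infinite run contains transfers with arbitrarily many $\mathrm{dec}_1$. To arrange this, add a third counter that is incremented after every step. Then apply Minsky's simulation \cite{Min}, which stores the three values $i_1,i_2,i_3$ in counter 1 as $2^{i_1}3^{i_2}5^{i_3}$. An increment of the third counter empties counter 1 into counter 2, with five $\mathrm{inc}_2$ per $\mathrm{dec}_1$, and then moves the result back. Its first half is a transfer with at least $5^{i_3}$ decrements.

\begin{Lemma}\label{lem:cut}
For all $N$, $h$ and $|Y|$ there is a number $M$ with the following property. Let a generator $\mathbf{U}$ with at most $N$ states read a string $st$. Suppose that $t$ has at least $M$ events labeled $b_1$, and that at most $h$ positions of $t$ are declared protected. Then $t=t_1t_2t_3$, where $t_2$ contains an event labeled $b_1$ and no protected position, and $st$ and $st_1t_3$ lead to the same state of $\mathbf{U}$ and, after relabeling, to the same state of $\mathbf{F}$.
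\end{Lemma}

{\it Proof.} For large $M$, some factor of $t$ without protected positions has more than $N|Y|$ events labeled $b_1$. Two of them lead to the same pair of states. Let $t_2$ start just after the first and end with the second. \qed

\medskip
{\it Proof of Theorem~\ref{thm:undec}(i).} Code $\mathrm{inc}_j$, $\mathrm{dec}_j$ and $\mathrm{zero}_j$ by $a_j$, $b_j$ and $g$. Let $F$ impose two rules until the halt instruction is reached, and none afterwards:
\begin{itemize}
\item the letters $a_j,b_j,g$ spell a path of the program from its initial instruction, where either branch of a test may be taken;
\item a letter $g$ that resolves a test of counter $j$ is not immediately followed by $u_j$.
\end{itemize}
This language is regular and prefix-closed. Let $K$ consist of the words whose letters $a_j,b_j,g$ follow the true run, with no restriction once that run has halted. Put $J(n):=R^{-1}(K)\cap L(\G(n))$.

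Along the true run, the number of agents in $q_j$ equals counter $j$. Hence $J(n)\subseteq E$. It is controllable, since $K$ does not restrict $r,u_1,u_2$. While some agent is in {\it wait}, the next operation of the run is executable. The run either has infinitely many increments or halts, after which $a_1$ is unrestricted. So {\it wait} can always be emptied within $J(n)$, and $J(n)$ is nonblocking.

A string of $E\cap L(\G(n))$ can leave $J(n)$ only by taking $g$ when the tested counter $j$ is positive. An uncontrollable $u_j$ then leads out of $E$. Thus $J(n)$ contains every prefix-closed controllable sublanguage of $E\cap L(\G(n))$, and $J(n)=\overline{L_m(\SUP(n))}$. If the machine halts, $K$ is regular, and a generator for $K$ solves SSCSP.

Suppose that the machine does not halt, and that a family with bound $N$ satisfies (\ref{eq:valid}) for all $n$. Take $M$ from Lemma~\ref{lem:cut} with $h=(N+1)^N$, and fix a transfer with at least $M$ decrements. Let $n_1$ exceed the number of increments up to the end of this transfer, and let $n_2=1$.

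By controllability, the closed loop contains a string in which all agents of group 1 perform $r$. By nonblocking, this string has an extension with $n_1$ increments. The closed loop lies in $J(n)$, so the extension has a prefix $st\sigma$ in which $t$ executes the transfer and $R(\sigma)=g$. The labels in $t$ are among $b_1,a_2,u_1,u_2$.

The $u_2$-event of an agent induces a partial map on the states of $\mathbf{U}_n$, which we call the agent's type. There are at most $h$ types. For each type, protect the first $a_2$-event in $t$ by an agent of that type, if there is one. Delete the factor $t_2$ given by Lemma~\ref{lem:cut}. If an agent's $a_2$-event was deleted, replace its $u_2$-events in $t_3$ by those of the protected agent of the same type. That agent enters $q_2$ during $t_1$ and stays there.

The resulting string $st'$ is in $L(\G(n))$ and leads to the same states of $\mathbf{U}_n$ and $\mathbf{F}$ as $st$. So $st'\sigma$ is in the closed loop. But a $b_1$-event was deleted, so some agent is still in $q_1$. Its uncontrollable $u_1$-event leads out of $E$, contradicting (\ref{eq:valid}).

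Thus SSCSP is solvable, in either sense, iff the machine halts. A computable bound on the level would decide this by Theorem~\ref{thm:main}(iii). \qed

\medskip
{\it Proof of Theorem~\ref{thm:undec}(ii).} Code $\mathrm{inc}_j$, $\mathrm{dec}_j$ and $\mathrm{zero}_j$ by $a_j$, $b_j$ and $a_jb_j$. Let $F$ be the closed behavior of the following generator. Its states are the instructions, two states $p^1,p^2$ for each test $p$, and a state $D$. It starts at the initial instruction.
\begin{itemize}
\item An increment $p$ of counter $j$ with successor $p'$ gives $p\xrightarrow{a_j}p'$.
\item A test $p$ of counter $j$ with decrement successor $p'$ gives $p\xrightarrow{b_j}p'$ and $p\xrightarrow{a_j}p^1\xrightarrow{b_j}p^2$.
\item At the instructions, the states $p^1$ and $D$, each $b_1$ or $b_2$ not yet defined leads to $D$.
\item For a test $p$ of counter $j$, the state $p^2$ copies the outgoing transitions of the zero successor of $p$, except the one labeled $b_j$.
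\end{itemize}
Let $\pi$ be the code of the true run. Put
\[
K:=\{ww'\mid w\text{ is a finite prefix of }\pi,\ w'\in\{b_1,b_2\}^*\}
\]
and $J(n):=R^{-1}(K)\cap L(\G(n))$.

Along $\pi$, between operations, the number of busy machines in group $j$ equals counter $j$. In particular, $b_j$ is impossible at a test of an empty counter $j$ and at the corresponding state $p^2$. So a plant string that first departs from $\pi$ by $b_1$ or $b_2$ moves to $D$, and $J(n)\subseteq E$. Moreover $J(n)$ is controllable and nonblocking, since all machines may finish at any time.

A string of $E\cap L(\G(n))$ can leave $J(n)$ only by taking $a_j$ at a test of a positive counter $j$. Two machines of group $j$ are then busy, and the uncontrollable continuation $b_jb_j$ leads out of $E$. Hence $J(n)=\overline{L_m(\SUP(n))}$.

If the machine halts, $K$ is regular and gives an optimal scalable supervisor. Let both entries of $m$ exceed all counter values of the run. Then $R(J(n))=R(J(m))$ for $n\geq m$. By Proposition~\ref{prop:old}, $\bS^m$ is scalable for these $n$ and $R(J(m))\subseteq L(\bS^m)$. So $m$ is a threshold.

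If the machine does not halt, we show that no bounded family has closed loop $J(n)$ for all large $n$. This excludes all three objects in the statement. Suppose that such a family exists. Take $M$ from Lemma~\ref{lem:cut} with $h=1$, and fix a transfer with at least $M$ decrements. For large $n$, $J(n)$ contains a string $st\sigma$ that follows $\pi$, where $t$ executes the transfer and $R(\sigma)=a_1$.

Each machine moves at most once in $t$. Protect the event in $t$, if any, of the machine that performs $\sigma$. With the factorization of Lemma~\ref{lem:cut}, $st_1t_3\sigma$ is in the closed loop. It leads to a state $p^1$ for a test of counter 1, with at least two machines of group 1 busy. The continuation $b_1b_1$ then leads out of $E$, a contradiction. \qed

\section{Illustrating Examples}

The first example concerns the sufficient condition of \cite{LCL}. The second is a plant outside that condition for which our design is optimal. The third explains the definition of cells. All events are observable.

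\subsection{A Label on Several Transitions}

Let $\mathbf{H}_1$ have states $0,1,2,3$, with $0$ initial and only $3$ unmarked. Its transitions are
\[
0\xrightarrow{a}1\xrightarrow{a}2,\qquad 1\xrightarrow{u}3\xrightarrow{b}2,
\]
together with self-loops $u$ at $2$ and $3$. Only $u$ is uncontrollable. Let $\mathbf{H}_2$ be as in plant A, and let $F=L_m(\mathbf{H}_1\|\mathbf{H}_2)$.

The standing assumptions of \cite{LCL} hold, $L_m(\SUP(\one))=L_m(\G(\one))$, and the design with one agent per group returns $\mathbf{H}_1\|\mathbf{H}_2$. The hypothesis of \cite[Theorem~1]{LCL} holds too: $u$ can occur only after an $a$, and $\mathbf{H}_1$ defines $u$ at every state reached after an $a$.

Take $n=(2,1)$, and let $s$ consist of one $a$ by each agent of group 1. Then $s$ is marked in both the plant and the supervisor. An uncontrollable $u$ now takes one agent to state $3$, which it can leave only by $b$. No word of $F$ that starts with $aa$ contains $b$. Hence $s\notin L_m(\SUP(n))$, contrary to the conclusion of that theorem. The step that fails is \cite[Lemma~6]{LCL}, which takes strings with equal labels to have continuations with equal labels.

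Every solution of SSCSP must allow $aa$, so this instance has none. Accordingly, (\ref{eq:test}) fails at every level.

\subsection{Small Factory with Requests}

Let input machines ($i=1$) and output machines ($i=2$) have the templates
\[
\textit{idle}_i\xrightarrow{r_i}\textit{ready}_i\xrightarrow{a_i}\textit{busy}_i\xrightarrow{b_i}\textit{idle}_i .
\]
Only $a_i$ is controllable, and only the initial state $\textit{idle}_i$ is marked. The label $b_1$ adds a workpiece to a buffer of capacity $\kappa\geq1$, and $a_2$ removes one. The specification forbids overflow and underflow, and marks the empty buffer. If $m_i<n_i$, the condition of \cite{LCL} fails, because $\bS^m$ would have to disable the last of $m_i+1$ consecutive requests $r_i$.

We show that level $\kappa$ is optimal for all $n\geq\one$. Let $\bS$ record the buffer content $y$ and the number $p$ of busy input machines. It enables $a_1$ iff $y+p<\kappa$, enables $a_2$ iff $y>0$, and is made $u$-total by self-loops. Let $I_{(y,p)}$ consist of the configurations with these two values and at least one machine in each group. These sets satisfy (C1) for $k=\kappa$ and (C2), and they are closed under truncation at $\kappa$.

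From any such configuration, a marked one is reached under $\bS$ as follows. Let all busy machines finish, and let an output machine empty the buffer. While some machine is ready, pass one workpiece through both groups, using a ready machine wherever there is one. This proves (C3), so $L(\bS)\subseteq L(\RSUP_\kappa)$ by Lemma~\ref{lem:dom}.

Every controllable behavior within the specification keeps $y+p\leq\kappa$, since the $p$ pending deposits cannot be prevented. Thus $\bS$ is optimal, and so is $\RSUP_\kappa$.

\subsection{Inequalities and Congruences}

Take the machines of plant B with all events controllable, and let $F$ be one of
\begin{align*}
F_1&=(a_1a_2)^*(\varepsilon+a_1b_1)(b_1b_2)^*,\\
F_2&=(a_1a_1)^*(\varepsilon+a_1b_1)(b_1b_1)^*.
\end{align*}
In both cases every executable word of $\overline{F}$ extends to a word of $F$ that leaves all machines idle. So a generator for $\overline{F}$ is an optimal scalable supervisor, and our design is optimal from some level on.

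Now suppose that the cells are made coarser, while still determining truncations. As in the proof of Lemma~\ref{lem:sound}, a state survives (P2) only if each of its configurations can reach a marked one.

First keep the congruences, but only the inequalities in a single count. For $F_1$ and $j>k+1$, the configuration after $(a_1a_2)^jb_1b_2$ shares its cell with the one that has $k!$ more busy machines in group 1. The latter cannot reach a marked configuration, since its two busy counts differ.

Next keep all inequalities, but drop the congruences. For $F_2$, $n=(2j,1)$ and large $j$, the configuration after $(a_1a_1)^jb_1b_1$ shares its cell with the one that has one more busy machine in group 1. The latter cannot reach a marked configuration, since its busy count is odd.

Each coarser design therefore misses, at every level, behavior that a scalable supervisor permits.

\section{CONCLUSIONS}

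For independent agents whose unobservable events are uncontrollable, we have constructed an increasing sequence of scalable nonblocking supervisors that eventually contains every finite-state scalable supervisor on labels. This gives a necessary and sufficient condition for SSCSP, and attains the monolithic behavior whenever such a supervisor can. The level needed to solve SSCSP has no computable bound, and both optimality and the existence of a threshold are undecidable for the small factory with an arbitrary regular specification.

The cost of the design does not depend on the agent numbers, but it grows rapidly with the level and with the number of template states, and we make no claim of efficiency. Selecting the predicates on demand is a natural next step. Shared events and controllable unobservable events also remain to be treated.

\section{Appendix}

{\it Proof of Lemma~\ref{lem:lift}:} Add $\tilde x-x$ to every configuration of the given run. This yields a run from $(v,\tilde c)$ with the same labels, along which $\rho$ is shifted by the constant $\rho(\tilde c)-\rho(c)$.

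If $\rho(c)>0$, the given run decreases $\rho$, because marked configurations have $\rho=0$. So does the new run. If $\rho(\tilde c)=0$, then $\rho(c)=0$ and the given run ends in a marked configuration. The shift is zero, so the new run does too.

The last claim holds because $\rho(\tilde c\wedge k)=0$ implies $\rho(\tilde c)=0$ for $k\geq1$. \qed

\medskip
{\it Proof of Lemma~\ref{lem:dickson}:} For each $(v,y)$, split the vectors $x$ for which $(v,(y,x))$ has a progress run into two sets, according to whether $\rho(y,x)$ is zero or positive. By Dickson's lemma, each of these finitely many sets has finitely many minimal elements. Let $k_0\geq1$ bound all their entries, and let $k\geq k_0$.

Suppose that $(v,c)$ has a progress run, where $c=(y,x)$. Choose a minimal element $x'\leq x$ of the set containing $x$. Then $x'(z)\leq\min(x(z),k)$ for all $z$. If $\rho(y,x')=0$, then $\rho(c)=0$ and hence $\rho(c\wedge k)=0$. So Lemma~\ref{lem:lift} applies to $(y,x')$ and $c\wedge k$, and $(v,c\wedge k)$ has a progress run. The converse is the last claim of Lemma~\ref{lem:lift}. \qed

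\medskip
{\it Proof of Proposition~\ref{prop:old}:} Each label determines its transition, so $R(s)$ determines $c(s)$ for $s\in L(\G(m))$. The configurations reachable with population $m$ therefore form a generator. Its closed behavior is $R(L(\G(m)))$, and its marked behavior is $F\cap R(L_m(\G(m)))$.

Let $s\in\overline{L_m(\SUP(m))}$ and $\tau\in T_u$ with $R(s)\tau\in R(L(\G(m)))$. Then $\tau$ is enabled at $c(s)$, so $s\sigma\in L(\G(m))$ for some $\sigma$ labeled $\tau$. By controllability, $s\sigma\in\overline{L_m(\SUP(m))}$. Hence $R(L_m(\SUP(m)))$ is controllable, and
\begin{equation}\label{eq:low}
\emptyset\neq R(L_m(\SUP(m)))\subseteq K_m .
\end{equation}

The standard algorithm \cite{WC} computes $K_m$ by deleting states of this generator. So we may take the states $v\in V$ of $\bS^m$ to be configurations. From each $v$ a marked configuration is reachable within $V$, and every uncontrollable move from $v$ stays in $V$.

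Let $I_v$ consist of the configurations obtained from $v$ by adding any number of agents in initial states. We check that this is a $k$-certificate for $(\bS^m)^+$.

The counts in $v$ are at most $k$, which gives (C1). We have $C_0\subseteq I_{v_0}$, and a transition $\xi(v,\tau)=v'$ of $\bS^m$ maps $I_v$ into $I_{v'}$. An uncontrollable label undefined at $v$ is not enabled at the configuration $v$. Its source state is not initial, so it is enabled nowhere in $I_v$. This gives (C2), and shows that the added self-loops are never used for $n\geq m$.

For $c\in I_v$, the truncation $c\wedge k$ is again $v$ with agents added in initial states. These states are marked, so $\rho(c\wedge k)=\rho(v)$. The pair $(v,v)$ has a progress run, and Lemma~\ref{lem:lift} gives (C3).

By Lemma~\ref{lem:sound}, $(\bS^m)^+$ is scalable, and hence so is $\bS^m$. With (\ref{eq:low}) this gives $L_m(\bS^m,m)=L_m(\SUP(m))$. By Lemma~\ref{lem:dom}, level $k$ succeeds and $L(\bS^m)\subseteq L(\RSUP_k)$. For $m=\one$, this inclusion and (\ref{eq:low}) give (\ref{eq:test}) at level $1$. \qed

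\end{document}
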